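# Declawing an interval graph: approximation schemes and linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Graph Declawing Problem* (GDP) asks for a minimum-weight set of vertices whose removal destroys every induced $K_{1,3}$. On interval graphs, it is the problem of discarding as little as possible to obtain an indifference graph. We prove that this case has an efficient approximation scheme: for nonnegative weights, a deterministic algorithm finds a solution within a factor $1+\varepsilon$ of the optimum in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}$ times a fixed polynomial in the input size. For every fixed $\varepsilon>0$, the same method gives a polynomial-size linear relaxation of the GDP polytope of an interval graph with integrality gap at most $1+\varepsilon$. It also decides in time $2^{O(\sqrt\kappa\log\kappa)}+n^{O(1)}$ whether $\kappa$ deletions suffice in an $n$-vertex interval graph. Under the Exponential Time Hypothesis, the powers of $1/\varepsilon$ and $\kappa$ in these exponents cannot be lowered. For every fixed $t\ge4$, destroying all induced copies of $K_{1,t}$ in an interval graph is APX-hard.

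**Keywords** Graph declawing problem · Interval graphs · Approximation schemes · Extended formulations

## 1 Introduction

A *claw* of a graph $G$ is an induced copy of $K_{1,3}$, and a *declawing set* is a set of vertices that meets every claw. Given nonnegative vertex weights, the *Graph Declawing Problem* (GDP) asks for a declawing set of minimum weight. Fragoso et al. (2021) began the study of the associated polytope and designed Branch-and-Cut algorithms for the problem.

Their main application concerns *interval graphs*, the intersection graphs of intervals on a line. By a theorem of Roberts (1969), the claw-free interval graphs are the *unit interval graphs*, also known as *indifference graphs*. On an interval graph, the GDP therefore asks how many items must be discarded before a single threshold explains which of the others are indistinguishable. Fishburn (1985) discusses this question in the language of orders. Its computational complexity was raised by Cao et al. (2018), Bonomo-Braberman et al. (2020), and Fragoso et al. (2021).

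The standard bounds come from viewing the GDP as a hitting set problem with sets of size four. This gives a 4-approximation (Hochbaum 1982) and an algorithm that is single-exponential in the number of deletions. We know of no earlier approximation scheme or subexponential algorithm for interval graphs. On split graphs, Bonomo-Braberman et al. (2020) show that the GDP is at least as hard to approximate as Vertex Cover, and Hsieh et al. (2024) extend this to larger stars. Destroying all induced copies of $K_{1,2}$ takes polynomial time on interval graphs (Cao et al. 2018) and even on chordal graphs (Cao and Li 2026).

Approximation schemes have recently been found for other problems on intervals. DeHaan and Lee (2026) treat constraint satisfaction, and Ahmadzadeh and Alimi (2026) treat Max-Cut, by discarding a small fraction of the edges. Alimi et al. (2026) treat Maximum Interval Multicover window by window. For the GDP the optimum can be tiny compared with the graph, so every error has to be charged to the deleted vertices.

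We prove the following for interval graphs with $n$ vertices and $0<\varepsilon\le1/2$.

1. The weighted GDP has a deterministic $(1+\varepsilon)$-approximation running in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}$ times a fixed polynomial (Theorem 2). This is the main result.
2. Whether $\kappa$ deletions suffice can be decided in time $2^{O(\sqrt\kappa\log\kappa)}+n^{O(1)}$ (Theorem 3).
3. The GDP polytope has an explicit relaxation of size $(n/\varepsilon)^{O(1/\varepsilon)}$ whose integrality gap is at most $1+\varepsilon$ for all nonnegative weights (Theorem 4).
4. Under the Exponential Time Hypothesis (ETH), the exponents in items 1 and 2 are nearly optimal. Unconditionally, some of these polytopes have no exact formulation of polynomial size (Theorem 5).
5. If the claw is replaced by $K_{1,t}$ for a fixed $t\ge4$, the problem is APX-hard (Theorem 6).

Our starting point is the shifting technique of Baker (1994). An interval graph may be dense and have diameter two, so we apply the technique to the layers of the unknown solution, which a dynamic program discovers as it runs. This alone gives running time $(n/\varepsilon)^{O(1/\varepsilon)}$. To remove $\varepsilon$ from the exponent of $n$, we show that a near-optimal solution can be described through precomputed lists of polylogarithmic size. Pruning of a similar kind is used by Saks and Seshadhri (2013) to estimate the distance of a sequence from being sorted.

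Section 2 describes the claw-free subgraphs of an interval graph, and Section 3 constructs the lists. The algorithms appear in Section 4, the relaxation in Section 5, and the lower bounds in Section 6. Section 7 concludes the work.

## 2 Claw-free subgraphs of an interval graph

In Sections 2–5, $G$ is an interval graph with vertex set $V$ and $|V|=n$. We fix a model by intervals $[l(v),r(v)]$ whose $2n$ endpoints are the integers $1,\dots,2n$. We write $u\prec v$ if $r(u)<l(v)$. A set $S\subseteq V$ is *claw-free* if $G[S]$ is, and $\chi^S$ is its incidence vector. The minimum weight of a declawing set is denoted by $\mathrm{OPT}$.

### 2.1 Frames

**Definition 1** A *cell* is a triple of integers $C=(a,b,c)$ with $a<b<c$. It occupies $[a,c)$, its *left part* is $[a,b)$, and its *right part* is $[b,c)$. We denote its coordinates by $a(C),b(C),c(C)$. A cell $D$ *follows* $C$ if $a(D)=c(C)$.

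A *frame* consists of a finite or two-way infinite sequence of cells $C_i$, each following the previous one, and a nondecreasing map $f$ from an interval of indices to the set of indices. A vertex $v$ has *type* $(i,j)$ if $l(v)$ is in the left part of $C_i$ and $r(v)$ is in the right part of $C_j$. It *fits* the frame if it has a type $(i,j)$, both $f(i-1)$ and $f(i)$ are defined, and

$$f(i-1)\le j\le f(i).$$

We also write $f(C_i)$ for $C_{f(i)}$. Informally, the cells correspond to the maximal cliques of a unit interval subgraph, in their usual linear order.

**Lemma 1** *The vertices that fit a frame form a claw-free set.*

**Proof** Suppose that they contain a claw with center $d$ and leaves $x\prec y\prec z$. Write $(i_v,j_v)$ for the type of $v$. From $l(d)<r(x)<l(y)$ we get $i_d\le j_x<i_y$. From $r(y)<l(z)<r(d)$ we get $j_y<i_z\le j_d$. Then $j_d\le f(i_d)\le f(i_y-1)\le j_y<j_d$, a contradiction. □

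### 2.2 Sketches

**Definition 2** A *sketch* of a claw-free set $S$ is a triple $(K_L,K_R,F)$ such that:

1. $K_L$ consists of all odd integers outside $[1,2n]$ and some left endpoints of vertices of $S$.
2. $K_R$ consists of all even integers outside $[1,2n]$ and some right endpoints of vertices of $S$.
3. $F:\mathbb Z\to\{-\infty,1,\dots,2n\}$ is nondecreasing, and whenever $F(x)$ is finite, some $u\in S$ has $l(u)\le x$ and $r(u)\ge F(x)$.

The sketch *retains* $v$ if $l(v)\in K_L$, $r(v)\in K_R$, and $r(v)\le F(l(v))$.

The *exact sketch* of $S$ uses all endpoints of $S$ and $F(x)=\max\{r(u):u\in S,\ l(u)\le x\}$, with $\max\emptyset=-\infty$. It retains all of $S$.

Each sketch defines a frame. In increasing order, the elements of $K_L\cup K_R$ form alternating maximal runs from $K_L$ and from $K_R$. For $i\in\mathbb Z$, let $a_i$ be the first element of the $i$th run from $K_L$, let $b_i$ be the first element of the next run from $K_R$, and put $c_i=a_{i+1}$. The cells are $C_i=(a_i,b_i,c_i)$, and

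$$f(C_i)\ \text{is the cell containing}\ \max\{c_i,F(b_i)\}. \tag{1}$$

Then $f$ is nondecreasing and $f(i)>i$ for all $i$.

**Lemma 2** *Every vertex retained by a sketch fits the frame of that sketch.*

**Proof** A retained vertex $v$ belongs to $S$ and has a type $(i,j)$ with $i\le j$. Since $r(v)\le F(l(v))\le F(b_i)$, we have $j\le f(i)$.

Suppose that $f(i-1)>j$. As $c_{i-1}<c_j$, this forces $F(b_{i-1})\ge c_j$. Hence some $u\in S$ satisfies

$$l(u)\le b_{i-1}<l(v)<r(v)<c_j\le r(u).$$

The points $b_{i-1}\in K_R$ and $c_j\in K_L$ thus lie in $[1,2n]$, so $b_{i-1}=r(x)$ and $c_j=l(z)$ for some $x,z\in S$. Now $x\prec v\prec z$, and $u$ meets all three intervals. This is a claw in $S$, a contradiction. □

Lemmas 1 and 2 show that a set is claw-free if and only if all its vertices fit one frame.

## 3 Short lists

A *list system* $\Lambda$ assigns to each cell $C$ a set $\Lambda(C)$ of cells $D$ with $a(D)\ge c(C)$. The *full* list system allows all such $D$. A frame *respects* $\Lambda$ if $f(C)\in\Lambda(C)$ whenever $f(C)$ is defined.

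We construct small list systems that lose little against any given declawing set. Throughout this section, $n=2^\lambda$ with $\lambda\ge1$, and $0<\delta\le1/2$. For $0\le s\le\lambda$, the *blocks of level $s$* of a sequence of length $n$ are obtained by cutting it into consecutive pieces of length $2^s$. All constructions take time polynomial in $n$ and $1/\delta$.

### 3.1 Rounding the endpoints

**Lemma 3** *One can construct $n^2$ maps $\Gamma$, each assigning to every $p\in\{0,\dots,n\}$ a set $\Gamma(p)$ of size $O(\lambda^3/\delta^2)$, with the following property. For every $Z\subseteq\{1,\dots,n\}$, there are one of these maps $\Gamma$ and a set $Z'$ with $Z\subseteq Z'\subseteq\{1,\dots,n\}$ such that:*

1. *If $p^-,p^+$ are consecutive elements of $\{0,\dots,n+1\}\setminus Z'$ and $p^-\le p<p^+$, then $p^-,p^+\in\Gamma(p)$.*
2. *$|Z'|\le(1+\delta)|Z|$.*

**Proof** Let $m$ be the least power of two with $m\ge(2\lambda+4)/\delta$. We choose one *landmark* in each block of $1,\dots,n$ by pairwise independent hashing (Carter and Wegman 1979). Label the blocks of level $s$ by distinct elements $x$ of the field $\mathbb F_n$, whose elements are viewed as strings of $\lambda$ bits. For a pair $(\alpha,\beta)\in\mathbb F_n^2$, the offset of the landmark within its block is given by the last $s$ bits of $\alpha x+\beta$. When the pair is uniformly random, the landmarks of one level are uniform in their blocks and pairwise independent.

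Each pair gives one map. The set $\Gamma(p)$ consists of $0$, $n+1$ and, for every $s$, the landmarks of level $s$ within distance $m^22^{s+1}$ of $p$. Its size is $O(m^2\lambda)$.

Let $R_s$ consist of $0$, $n+1$ and the landmarks of level at least $s$. An *$s$-gap* is the set of integers strictly between two consecutive elements of $R_s\setminus Z$. It is *long* if it has at least $m^22^s$ elements. Let $Z'$ be the union of $Z$ and the long gaps of all levels.

*Item 1.* Let $I=\{p^-+1,\dots,p^+-1\}$. Every long gap that meets $I$ is contained in $I$.

Suppose first that $|I|<2m^2$. Every element of $\{1,\dots,n\}$ is a landmark of level $0$, so $p^-,p^+\in\Gamma(p)$. Moreover, any long gap inside $I$ has level $0$, so $I\subseteq Z$.

Otherwise, choose $s\ge1$ with $m^22^s\le|I|<m^22^{s+1}$. An element of $I\cap(R_s\setminus Z)$ would lie in a long $s'$-gap inside $I$, necessarily with $s'\le s$. This is impossible because $R_s\subseteq R_{s'}$. Hence $I$ is contained in an $s$-gap. That gap is long, so it equals $I$. Therefore $p^-,p^+\in R_s$, and both are within distance $m^22^{s+1}$ of $p$. So they belong to $\Gamma(p)$.

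*Item 2.* For every $s\ge1$ with $m2^s\le n$, divide the blocks of level $s$ into *groups* of $m$ consecutive blocks, and identify each group with its union. A group is *bad* if the landmarks of its $m$ blocks all belong to $Z$. Let $B$ be the sum of $|J\setminus Z|$ over all bad groups $J$ of all levels.

Take a set $I$ as in the second case above. Every group of level $s$ inside $I$ is bad, and these groups cover all but at most $2m2^s\le2|I|/m$ elements of $I$. Summing over the disjoint sets $I$ gives

$$|Z'|\le|Z|+B+2|Z'|/m. \tag{2}$$

Fix a group $J$ of level $s$ with $J\not\subseteq Z$. Let $z_i$ be the fraction of its $i$th block that lies in $Z$, and put $z=\sum_i z_i$. The number of its landmarks outside $Z$ has mean $m-z$ and variance

$$\sum_i z_i(1-z_i)\le z-z^2/m=z(m-z)/m.$$

By Chebyshev's inequality, $J$ is bad with probability at most $z/(m(m-z))$. Since $|J\setminus Z|=2^s(m-z)$, its expected contribution to $B$ is at most $2^sz/m=|J\cap Z|/m$.

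Thus some pair $(\alpha,\beta)$ has $B\le\lambda|Z|/m$. For this pair, (2) yields

$$|Z'|\le\Big(1+\frac{\lambda+2}{m-2}\Big)|Z|\le(1+\delta)|Z|. \qquad\square$$

### 3.2 Rounding the map $F$

**Lemma 4** *One can construct sets $\Phi(x)$, $x\in\mathbb Z$, of size $O(\lambda^3/\delta)$ with the following property. For every claw-free set $S=V\setminus Z$, there is a map $F$ as in Definition 2 such that:*

1. *$F(x)\in\Phi(x)$ for all $x$.*
2. *$r(v)\le F(l(v))$ for all but at most $\delta|Z|$ vertices $v\in S$.*

**Proof** Order $V$ by left endpoints, and consider the blocks of this sequence. Put $\eta=\delta/(\lambda+1)$ and $\mathcal E=\{0\}\cup\{\lfloor(1+\eta)^i\rfloor:i\ge0\}$. For each integer $d\ge0$, some $e\in\mathcal E$ satisfies $d\le e\le(1+\eta)d$.

List the vertices of a block $B$ as $u^B_1,u^B_2,\dots$ by decreasing right endpoint, with the convention $r(u^B_i)=-\infty$ for $i>|B|$. The set $Y_B=\{r(u^B_{e+1}):e\in\mathcal E\}$ has size $O(\lambda^2/\delta)$.

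Let $V_x=\{v:l(v)\le x\}$. Define $\Phi(x)$ as the union of $\{-\infty\}$ and the sets $Y_A$, over all blocks $A$ that contain an inclusion-maximal block inside $V_x$. There are at most two such blocks $A$ per level: one that is maximal inside $V_x$, and one that meets both $V_x$ and its complement. This gives the size bound.

Given $Z$, let $d_B$ be the length of the longest initial segment of $u^B_1,u^B_2,\dots$ contained in $Z$. Choose $e_B\in\mathcal E$ with $d_B\le e_B\le(1+\eta)d_B$, and define

$$y_B=r(u^B_{e_B+1}),\qquad \hat y_B=\min_{A\supseteq B}y_A,\qquad F(x)=\max_{B\subseteq V_x}\hat y_B,$$

where $A$ and $B$ range over blocks. The map $F$ is nondecreasing. If $F(x)=\hat y_B$ is finite, with $B\subseteq V_x$, then $u=u^B_{d_B+1}$ belongs to $S\cap V_x$ and $r(u)\ge y_B\ge F(x)$. So $F$ is as in Definition 2.

*Item 1.* Enlarging $B$ cannot decrease $\hat y_B$. If $V_x\ne\emptyset$, the maximum defining $F(x)$ is therefore attained at a maximal block inside $V_x$. Hence $F(x)\in\Phi(x)$.

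*Item 2.* Suppose that $v$ is not among the first $e_B$ listed vertices of any block $B$. Then $r(v)\le y_B$ for every block $B$ containing $v$, so $r(v)\le\hat y_{\{v\}}\le F(l(v))$. The number of other vertices of $S$ is at most

$$\sum_B(e_B-d_B)\le\eta\sum_B|B\cap Z|=\delta|Z|. \qquad\square$$

### 3.3 The list systems

**Theorem 1** *There are $n^4$ list systems, whose lists have size $(\lambda/\delta)^{O(1)}$ and can each be computed in polynomial time, with the following property. For every declawing set $Z$, there is a sketch of $V\setminus Z$ such that:*

1. *It retains all but at most $(1+3\delta)|Z|$ vertices of $G$.*
2. *Its frame respects one of the list systems.*

**Proof** *Item 1.* Number the left endpoints $1,\dots,n$ in increasing order, and let the numbers $0$ and $n+1$ stand for the points $-1$ and $2n+1$. Apply Lemma 3 to the left endpoints of $Z$, and let $K_L\cap[1,2n]$ consist of the left endpoints outside the resulting set $Z'$. Define $K_R$ in the same way, with $0$ and $n+1$ standing for the points $0$ and $2n+2$. Take $F$ from Lemma 4. Each of these three steps loses at most $\delta|Z|$ vertices outside $Z$.

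*Item 2.* We define one list system for each of the $n^4$ pairs of maps from Lemma 3, and describe it for the pair used above. For any integer $x$, this pair supplies $g=O(\lambda^3/\delta^2)$ candidates for the last element of $K_L$ that is at most $x$, and for the first element that exceeds $x$. The same holds for $K_R$. Beyond the numbered points, these elements are determined by parity.

The cell $(a,b,c)$ containing $x$ is found by five such queries:

- $x_1$ is the last element of $K_L$ that is at most $x$;
- $x_2$ is the last element of $K_R$ that is at most $x_1$;
- $a$ is the first element of $K_L$ after $x_2$;
- $b$ is the first element of $K_R$ after $a$;
- $c$ is the first element of $K_L$ after $b$.

So there are at most $g^5$ candidates for this cell, and they depend only on $x$ and the two maps. Let $\Lambda(C)$ consist of the candidates $D$, over all finite $x\in\{c(C)\}\cup\Phi(b(C))$, that are cells with $a(D)\ge c(C)$. By (1) and Lemma 4, the frame respects $\Lambda$. □

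## 4 Algorithms for the GDP

Fix an integer $k\ge2$ and a list system $\Lambda$, and put $N=2n+2k+9$. A cell is *in range* if its coordinates lie in $[-N,N]$. Let $L\ge2$ bound the number of cells in range in any list. A *ray* of length $q$ is a sequence $\rho=(\rho_1,\dots,\rho_q)$ of cells in range such that $\rho_{h+1}\in\Lambda(\rho_h)$ for all $h<q$.

### 4.1 Windows and chains

**Definition 3** A *spine* is a ray $\Delta=(D_0,\dots,D_{k+3})$. Its *bands* are the intervals $[c(D_{h-1}),c(D_h))$ for $1\le h\le k+2$. Let $V_\Delta$ be the set of vertices whose left endpoint lies in one of these bands.

A *window* with spine $\Delta$ is a frame respecting $\Lambda$ whose cells run from $D_0$ to $D_{k+3}$, and whose map is defined on the cells from $D_0$ to $D_{k+2}$ and satisfies $f(D_h)=D_{h+1}$. Every vertex that fits the window belongs to $V_\Delta$. The other vertices of $V_\Delta$ are *rejected* by the window.

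A *chain* is a sequence of windows in which the last four cells of each spine are the first four cells of the next. The first spine must have $c(D_0)\le1$, and the last must have $c(D_{k+2})>2n$. The *rejection vector* $y$ of the chain counts, for each vertex, the windows that reject it. The *cost* of the chain under weights $w$ is $w^Ty$.

Consecutive windows share two bands, but they need not divide those bands into cells in the same way.

**Lemma 5**

1. *The vertices rejected by at least one window of a chain form a declawing set.*
2. *Suppose that the frame of a sketch respects $\Lambda$, and let $X$ be the set of vertices that do not fit it. Then there are $k$ chains whose rejection vectors satisfy $\chi^X\le y^\theta\le2\chi^X$ for $0\le\theta<k$, and $\sum_\theta y^\theta\le(k+2)\chi^X$.*

**Proof** *Item 1.* If the chain has $p$ windows, their spines merge into one sequence $D_0,\dots,D_{pk+3}$. Its bands, numbered $1,\dots,pk+2$, cover $[1,2n]$. The windows use the bands $jk+1,\dots,jk+k+2$ for $0\le j<p$. So any three consecutive bands belong to a common window.

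Let $v$ be a vertex that is never rejected, with $l(v)$ in band $h$. It fits a window containing that band. Since $f(D_h)=D_{h+1}$ and $f$ is nondecreasing, $r(v)<c(D_{h+1})$. Hence two adjacent vertices that are never rejected have their left endpoints in equal or consecutive bands.

A claw of such vertices would have its left endpoints within three consecutive bands. All four of its vertices would then fit one window, contrary to Lemma 1.

*Item 2.* The frame contains the cell $E_0=(-3,-2,-1)$. For $h>0$, let $E_{-h}$ be the $h$th cell before $E_0$, and let $E_h=f(E_{h-1})$. Since $F(x)=-\infty$ for $x\le0$, we have $E_{h+1}=f(E_h)$ for every $h\in\mathbb Z$.

For chain $\theta$, restrict the frame to the spines $(E_h,\dots,E_{h+k+3})$ with $h=-\theta,\,k-\theta,\,2k-\theta,\dots$. Stop at the first $h$ with $c(E_{h+k+2})>2n$.

We check that these cells are in range. They start at $-2k-1$ or later. By (1), the first cell $E_{h^*}$ with $c(E_{h^*})>2n$ contains a point that is at most $2n$, so $c(E_{h^*})\le2n+3$. From then on, $f$ moves to the following cell, which has length two. The last spine starts at an index $h\le h^*$, so it ends at or before $2n+3+2(k+3)=N$.

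A vertex whose left endpoint lies in a band of one of these windows fits the window if and only if it fits the whole frame. Each left endpoint lies in a band $[c(E_{h-1}),c(E_h))$ that belongs to one or two windows of chain $\theta$. It belongs to two only if $h+\theta\equiv1$ or $2\pmod k$, which happens for two values of $\theta$. The stated bounds follow. □

### 4.2 Finding a cheapest chain

**Lemma 6** *A chain of minimum cost, if any chain exists, can be found with $L^{O(k)}n^{O(1)}$ arithmetic operations.*

**Proof** For cells $C,D$, let $w(C,D)$ be the total weight of the vertices that start in the left part of $C$ and end in the right part of $D$. Put $w(\emptyset,D)=0$.

Let $\rho,\sigma$ be rays of the same length $q\le k+3$. A *strip* from $\rho$ to $\sigma$ has $q$ rows. Row $h$ is a sequence of cells from $\rho_h$ to $\sigma_h$, each following the previous one. For each $h<q$, the strip also has a nondecreasing map $f$ from row $h$ to row $h+1$, with $f(\rho_h)=\rho_{h+1}$, $f(\sigma_h)=\sigma_{h+1}$, and $f(C)\in\Lambda(C)$ for all $C$.

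Let $P$ be either $\emptyset$ or a cell in range. The *$P$-profit* of the strip is

$$\sum_{\substack{D\text{ in row }1\\ D\ne\rho_1}}w(P,D)\;+\;\sum_{h<q}\ \sum_{\substack{C\text{ in row }h\\ C\ne\rho_h}}\ \sum_{D=f(C^-)}^{f(C)}w(C,D).$$

Here $C^-$ is the cell before $C$ in its row, and the last sum runs along row $h+1$. Let $M(P,\rho,\sigma)$ be the largest $P$-profit, or $-\infty$ if there is no strip.

We have $M(P,\rho,\rho)=0$. We claim that for $\rho\ne\sigma$,

$$M(P,\rho,\sigma)=\max_\tau\big\{M(P,\rho,\tau)+w(P,\sigma_1)+w(\sigma_1,\tau_2)+M(\sigma_1,\tau',\sigma')\big\}. \tag{3}$$

The maximum is over the rays $\tau$ of length $q$ such that $\sigma_1$ follows $\tau_1$. A prime removes the first cell of a ray. For $q=1$, the last two terms are omitted.

To prove (3), take a strip from $\rho$ to $\sigma\ne\rho$. Its first row has at least two cells, because $\rho_1=\sigma_1$ would force $\rho=\sigma$. Let $\tau_1$ be the cell before $\sigma_1$, and put $\tau_{h+1}=f(\tau_h)$. Cut every row at $\tau_h$, keeping this cell on both sides. Since $f$ is nondecreasing, we obtain a strip from $\rho$ to $\tau$, the cell $\sigma_1$, and a strip from $\tau'$ to $\sigma'$. The profit splits into the four terms of (3). Conversely, any two such strips can be glued along $\tau$, with $f(\sigma_1)=\sigma_2$. This proves the claim. The recurrence is evaluated by increasing $q$ and then by increasing $c(\sigma_1)$.

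The windows with spine $\Delta=(D_0,\dots,D_{k+3})$ are exactly the strips from $\Delta^-=(D_0,\dots,D_{k+2})$ to $\Delta^+=(D_1,\dots,D_{k+3})$, with their rows joined end to end. The $\emptyset$-profit of such a strip is the weight of the vertices that fit the window.

Let $T(\Delta)$ be the least cost of a sequence of windows that starts with spine $\Delta$ and satisfies all conditions for a chain except possibly $c(D_0)\le1$. Then

$$T(\Delta)=w(V_\Delta)-M(\emptyset,\Delta^-,\Delta^+)+\min_{\Delta^*}T(\Delta^*). \tag{4}$$

The minimum is over the spines $\Delta^*$ that begin with the last four cells of $\Delta$. It also includes the value $0$ if $c(D_{k+2})>2n$. This recurrence is evaluated by decreasing $c(D_0)$. The answer is the least $T(\Delta)$ with $c(D_0)\le1$.

There are at most $(k+4)(2N+1)^3L^{k+3}$ rays of length at most $k+4$, and the computation is polynomial in this bound. □

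### 4.3 The approximation scheme

**Algorithm 1:** DECLAWING AN UNWEIGHTED INTERVAL GRAPH

```
1  add isolated vertices until n is a power of two, n ≥ 2
2  δ = ε/9;  k = ⌈6/ε⌉;  X* = V
3  for each list system Λ of Theorem 1 do
4      find a chain of minimum cost by Lemma 6, if one exists
5      if it rejects fewer than |X*| vertices, let X* be the set of these
6  return the original vertices in X*
```

**Theorem 2** *There is a deterministic algorithm that, given an interval graph with nonnegative rational weights and $0<\varepsilon\le1/2$, returns a declawing set of weight at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is $2^{O((1/\varepsilon)\log(1/\varepsilon))}$ times a fixed polynomial in the input size.*

**Proof** Consider unit weights first. The output of Algorithm 1 is a declawing set by Lemma 5(1). Apply Theorem 1 to an optimal solution. By Lemmas 2 and 5(2), one of the list systems admits a chain of cost at most

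$$(1+2/k)(1+3\delta)\,\mathrm{OPT}\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

The running time is $(\lambda/\delta)^{O(k)}n^{O(1)}$. For every positive integer $j$ we have $\lambda^j\le j!\,e^\lambda\le j^jn^2$. Taking $j=O(k)$ gives the stated bound.

Now consider general weights. Remove the vertices of weight zero and put them in the solution. Apply the 4-approximation of Hochbaum (1982) to the family of claws, obtaining $U$ with $\mathrm{OPT}\le U\le4\,\mathrm{OPT}$. We may assume $U>0$.

Put $\omega=\varepsilon U/(4n)$ and $w'(v)=\min\{w(v),5U\}$. Replace each interval $v$ by $\lceil w'(v)/\omega\rceil$ identical copies. The new interval graph has $O(n^2/\varepsilon)$ vertices. No claw contains two copies of the same interval, so the new graph has a declawing set of size at most $\mathrm{OPT}/\omega+n$.

Run Algorithm 1 on it, and let $X$ consist of the vertices all of whose copies are deleted. Then $X$ declaws $G$, and

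$$w'(X)\le(1+\varepsilon)(\mathrm{OPT}+\omega n)\le(1+\varepsilon)^2\,\mathrm{OPT}<5U.$$

So no weight in $X$ was truncated, and $w(X)\le(1+\varepsilon)^2\mathrm{OPT}$. Running the procedure with $\varepsilon/3$ completes the proof. □

### 4.4 An exact algorithm

The next proof guesses the part of the solution that lies in the overlaps, in the spirit of the layering arguments of Tazari (2012).

**Theorem 3** *Given an interval graph and an integer $\kappa\ge2$, one can find a declawing set of size at most $\kappa$, or determine that none exists, in time $2^{O(\sqrt\kappa\log\kappa)}+n^{O(1)}$.*

**Proof** We begin with the usual sunflower reduction (see Fomin et al. 2013). While the family of claws has more than $24(\kappa+1)^4$ members, one can find in polynomial time a sunflower with $\kappa+2$ members. Discard one of these members. A set of at most $\kappa$ vertices that meets the other $\kappa+1$ must meet the core, so it also meets the discarded claw. We may therefore replace $G$ by the subgraph induced by the remaining claws, and assume $n=O(\kappa^4)$.

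Use the full list system and $k=\lceil\sqrt\kappa\rceil$. For each $W\subseteq V$ with $|W|\le2\sqrt\kappa$, give weight $0$ to $W$ and weight $1$ to all other vertices, and find a cheapest chain. Its rejected vertices form a declawing set whose size is at most $|W|$ plus the cost of the chain. The total time is $\kappa^{O(\sqrt\kappa)}$.

Suppose that $Z$ is a declawing set with $|Z|\le\kappa$. Apply Lemma 5(2) to the exact sketch of $V\setminus Z$, for which $X\subseteq Z$. For some $\theta$, the set $W=\{v:y^\theta_v=2\}$ has size at most $2|X|/k\le2\sqrt\kappa$. With this $W$, chain $\theta$ has cost $|X|-|W|$. The algorithm thus finds a declawing set of size at most $|X|\le\kappa$. □

## 5 A relaxation of the GDP polytope

The *GDP polytope* $\mathcal P(G)$ is the convex hull of the vectors $\chi^S$ over all claw-free sets $S$ (Fragoso et al. 2021). We obtain a relaxation of it by turning the dynamic program into a linear program, following Martin et al. (1990).

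**Theorem 4** *For every interval graph $G$ and $0<\varepsilon\le1/2$, one can construct in time $(n/\varepsilon)^{O(1/\varepsilon)}$ a system of linear inequalities whose projection $Q\subseteq[0,1]^V$ has these properties:*

1. *$\mathcal P(G)\subseteq Q$.*
2. *For all weights $w\ge0$ and all $x\in Q$, we have $\mathrm{OPT}\le(1+\varepsilon)\sum_v w(v)(1-x_v)$.*

**Proof** Use the full list system and $k=\lceil2/\varepsilon\rceil$. The dynamic program of Lemma 6 has three kinds of *states* $s$, each with a value $\mu(s)$. They are the triples $(P,\rho,\sigma)$ with value $-M$, the spines with value $T$, and a root $s_0$ whose value is the least cost of a chain.

The base case, recurrences (3) and (4), and the final minimum all have the form

$$\mu(s)=\min_{e\in\mathcal R(s)}\Big\{w^Tg_e+\sum_{s'\in B_e}\mu(s')\Big\}. \tag{5}$$

Here $\mathcal R(s)$ is a set of *rules* for $s$, each $B_e$ is a set of at most two previously evaluated states, and each $g_e$ is an integer vector that does not depend on $w$. Whether $\mu(s)$ is finite does not depend on $w$ either. Discard the states of infinite value and the rules that involve them.

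The system has variables $x\in[0,1]^V$ and $z_e\ge0$. Its constraints are

$$\sum_{e\in\mathcal R(s)}z_e-\sum_{e:\,s\in B_e}z_e=\begin{cases}1&\text{if }s=s_0,\\0&\text{otherwise,}\end{cases}\qquad\text{for every state }s, \tag{6}$$

$$\sum_e z_eg_e\le(1+2/k)(\mathbf 1-x). \tag{7}$$

Its size is $(n+k)^{O(k)}$.

*Item 1.* The proof of Lemma 6 decomposes every chain into applications of rules. Let $z_e$ count the applications of $e$. Then (6) holds, and $\sum_e z_eg_e$ is the rejection vector of the chain. For a claw-free set $S$, average these counts over the $k$ chains that Lemma 5(2) gives for the exact sketch of $S$. The average satisfies (6) and (7) with $x=\chi^S$. Convexity gives $\mathcal P(G)\subseteq Q$.

*Item 2.* By (5), each $e\in\mathcal R(s)$ satisfies $\mu(s)-\sum_{s'\in B_e}\mu(s')\le w^Tg_e$. Multiply by $z_e$ and sum over all rules. By (6) and (7),

$$\mu(s_0)\le\sum_e z_e\,w^Tg_e\le(1+\varepsilon)\,w^T(\mathbf 1-x).$$

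Finally, $\mathrm{OPT}\le\mu(s_0)$ by Lemma 5(1). □

## 6 Lower bounds

All graphs in this section are unweighted. We write $\mathrm{vc}(H)$ for the size of a minimum vertex cover of $H$, and $\mathrm{STAB}(H)$ for its stable set polytope.

### 6.1 Layered graphs

**Definition 4** A *layering* of $H$ is a partition of $V(H)$ into layers $U_1,\dots,U_p$ such that every edge lies inside a layer or joins consecutive layers. Each layer has two linear orders, its *entry order* and its *exit order*, subject to the following conditions.

1. The edges between $U_h$ and $U_{h+1}$ form complete bipartite graphs $(A_1,B_1),\dots,(A_q,B_q)$, called *links*. The sets $A_1<\dots<A_q$ are disjoint nonempty segments of the exit order of $U_h$. The sets $B_1<\dots<B_q$ are disjoint nonempty segments of the entry order of $U_{h+1}$.
2. Each layer is declared *free* or *rigid*. A free layer contains no edge.
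3. The edges inside a rigid layer form a matching and are called *twists*. In a twist $uv$, the vertex $v$ comes immediately after $u$ in the entry order. The exit order arises from the entry order by exchanging the ends of every twist. The vertex $u$ has a neighbor in the previous layer and none in the next, and the reverse holds for $v$.

**Lemma 7** *Fix $t\ge3$. Let $H$ be given with a layering, which has no free layer if $t=3$. One can construct in polynomial time an interval graph $G$ whose vertices are those of $H$ and $t-1$ auxiliary vertices for each edge of $H$, such that:*

1. *The two ends of each edge of $H$, together with its auxiliary vertices, induce $K_{1,t}$ in $G$.*
2. *Every induced $K_{1,t}$ in $G$ contains both ends of an edge of $H$.*

**Proof** Take a left-to-right sequence of disjoint segments of the line, called *zones*. The construction has one *stage* for each layer, and one stage between any two consecutive layers for their links. A stage uses two consecutive zones if it is a free layer, and $t-1$ consecutive zones otherwise. The last zone of a stage is the first zone of the next.

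In a stage with zones $0,\dots,t-2$, a *bridge* consists of a *deck* $d$ and *planks* $b_1\prec\dots\prec b_{t-2}$ strictly inside $d$. The deck runs from zone $0$ to zone $t-2$, and $b_i$ runs from zone $i-1$ to zone $i$. The *entrance* of the bridge is $(l(d),l(b_1))$, and its *exit* is $(r(b_{t-2}),r(d))$.

Represent each link by a bridge of auxiliary intervals. Represent each twist $uv$ by a bridge with deck $u$ and last plank $v$, whose other planks are auxiliary. Every other vertex of $H$ is a single interval from the first to the last zone of its stage.

In a free layer, arrange the left endpoints in the entry order and the right endpoints in the exit order. In any other stage, call the bridges and single intervals *units*, and order them by the order of the links or by the entry order. Within each zone, place the endpoints of an earlier unit before those of a later unit.

In every layer, the left endpoints in the first zone now appear in the entry order, with the first plank of a twist $uv$ standing for $v$. The right endpoints in the last zone appear in the exit order. By Definition 4(1), we can interleave the endpoints in the shared zones so that, for every link $(A,B)$:

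- the endpoints in the entrance of its bridge are exactly the right endpoints of $A$;
- the endpoints in the exit of its bridge are exactly the left endpoints of $B$.

*Item 1.* A bridge, an interval ending in its entrance, and an interval starting in its exit together induce $K_{1,t}$. This gives a star for each edge of a link.

Consider a twist $uv$. The exit of the link entering $u$ contains $l(u)$ but not the left endpoint of the first plank of the twist. So the deck of that link ends in the entrance of the twist. Likewise, the entrance of the link leaving $v$ contains $r(v)$ but not $r(u)$. So the first plank of that link starts in the exit of the twist.

Every edge thus has a star consisting of its two ends and $t-1$ auxiliary intervals. Replace the auxiliary intervals by identical copies, one for each of these stars that uses them. This defines $G$.

*Item 2.* No induced $K_{1,t}$ contains two identical intervals, so we may argue before the copies are made. Consider a star with center $d$ and leaves $x_0\prec\dots\prec x_{t-1}$. The intervals $x_1,\dots,x_{t-2}$ lie strictly inside $d$.

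Every interval has its endpoints in distinct zones and meets at most $t-1$ zones. Hence $d$ spans a stage with $t-1$ zones, and $x_i$ runs from zone $i-1$ to zone $i$ of that stage for $1\le i\le t-2$. In particular, these leaves belong to the same stage as $d$. This stage is not a free layer, since free layers have two zones and occur only when $t\ge4$.

Comparing endpoints zone by zone shows that the units of $d,x_1,\dots,x_{t-2},d$ form a nondecreasing sequence. They are therefore the same unit, which is a bridge with deck $d$. If it represents a twist, the star contains that twist. If it represents a link $(A,B)$, then $x_0$ ends in its entrance and $x_{t-1}$ starts in its exit. Thus $x_0\in A$ and $x_{t-1}\in B$. □

Every vertex cover of $H$ therefore meets all induced copies of $K_{1,t}$ in $G$. Conversely, a set meeting all these copies yields a vertex cover of no greater size: replace each auxiliary vertex by an end of its edge. So the two optima are equal. For $t=3$, the face of $\mathcal P(G)$ on which all auxiliary coordinates equal one is a copy of $\mathrm{STAB}(H)$.

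### 6.2 Claws

We use the crossover gadget of Garey et al. (1976). It is a fixed plane graph, and substituting it for a crossing of two edges raises the vertex cover number by exactly 13. If all crossings are replaced, the stable set polytope of the original graph is a projection of a face of the new one (Avis and Tiwary 2015).

**Lemma 8** *Let $H_0$ have $m$ edges and no isolated vertex. One can construct in polynomial time an interval graph $G$ with $O(m^2)$ vertices and an integer $\beta$ such that:*

1. *A minimum declawing set of $G$ has size $\mathrm{vc}(H_0)+\beta$.*
2. *$\mathrm{STAB}(H_0)$ is a projection of a face of $\mathcal P(G)$.*

**Proof** Place the vertices of $H_0$ on a vertical line. Draw each edge as two *wires*, one leaving each end to the right. Let the wires fan out without crossings to heights $1,\dots,2m$.

Use $2m$ rounds of odd–even transposition sort to bring the two wires of each edge to adjacent heights, preserving their relative order. Each round has width one. In it, some disjoint pairs of neighboring wires exchange heights along straight segments, and the other wires run horizontally. After the last round, join the two wires of each edge at a bend, with all these bends on one vertical line.

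Replace every crossing by a translate of one small polygonal drawing of the gadget that has no vertical segment. We obtain a plane graph $H_1$ drawn without vertical segments. Its vertices and bends have $O(m)$ distinct abscissas, and every vertical line meets the drawing in $O(m)$ points.

Draw a vertical line through each of these abscissas, and three additional lines between any two consecutive ones. Subdivide the edges wherever their interiors meet a line. The lines define rigid layers, ordered by height, with $O(m^2)$ vertices in total. Of any two consecutive lines, at least one is additional, and each vertex on it has exactly one neighbor on each side. By planarity, the edges between the two lines therefore form links.

Every edge of $H_1$ crosses the middle line of some group of three additional lines. If the edge has received an odd number of subdivision vertices, replace one of them on such a middle line by a twist. The links at a middle line are single edges, so the result is still a layering. Call this graph $H$.

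Every edge of $H_1$ has now been subdivided an even number of times. Inserting two vertices in an edge raises the vertex cover number by one. The old stable set polytope is the projection of the face on which the two new coordinates sum to one. Applying Lemma 7 to $H$ with $t=3$ proves both items. □

In particular, the GDP on interval graphs is NP-hard. The quadratic size of the construction gives the following sharper statements.

**Theorem 5** *The following hold for the GDP on interval graphs with $n$ vertices.*

1. *Under ETH, there is no $\gamma>0$ for which an approximation scheme runs in time $2^{O((1/\varepsilon)^{1-\gamma})}n^{O(1)}$.*
2. *Under ETH, no exact algorithm runs in time $2^{o(\sqrt n)}$. Hence none runs in time $2^{o(\sqrt\kappa)}n^{O(1)}$, where $\kappa$ is the solution size.*
3. *There is an infinite family of these graphs for which every linear extended formulation of $\mathcal P(G)$ has $2^{\Omega(n^{1/4})}$ inequalities.*

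**Proof** Under ETH, 3-SAT with $q$ clauses cannot be solved in time $2^{o(q)}$, and Vertex Cover with $m$ edges cannot be solved in time $2^{o(m)}$ (Impagliazzo et al. 2001).

*Item 1.* We follow the method of Marx (2007). Combine the nearly linear PCP of Dinur (2007) with the linear-size reductions of Papadimitriou and Yannakakis (1991). This gives a constant $\alpha>0$ and a polynomial reduction with the following property. A formula with $q$ clauses is mapped to a graph $H_0$ with $m\le q(\log q)^{O(1)}$ edges and an integer $b$. If the formula is satisfiable, then $\mathrm{vc}(H_0)\le b$. Otherwise $\mathrm{vc}(H_0)>b+\alpha m$.

The graph of Lemma 8 has at most $Cm^2$ vertices for a constant $C$. With $\varepsilon=\alpha/(Cm)$, an approximation scheme has additive error at most $\alpha m$, so it distinguishes the two cases. We may assume $\gamma<1$. The running time would then be $2^{O(m^{1-\gamma})}=2^{o(q)}$, contrary to ETH.

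*Item 2.* By Lemma 8, such an algorithm would solve Vertex Cover in time $2^{o(m)}$.

*Item 3.* There are graphs with $O(m)$ vertices and edges whose stable set polytopes have extension complexity $2^{\Omega(\sqrt m)}$ (Fiorini et al. 2015; see also Avis and Tiwary 2015). Taking faces and projections does not increase extension complexity, so Lemma 8 gives the bound. □

### 6.3 Larger stars

**Theorem 6** *For every fixed $t\ge4$, finding a minimum set of vertices that meets all induced copies of $K_{1,t}$ in an interval graph is APX-hard.*

**Proof** Vertex Cover is APX-hard on cubic graphs (Alimonti and Kann 2000). Given a cubic graph $H_0$, form $H$ by replacing each edge $xy$ with a path

$$x,\ x_1,\ x_2,\ z,\ v,\ u,\ y_1,\ y$$

that has six new vertices. Fix an order of the edges of $H_0$. We use four layers.

- $U_1=V(H_0)$ is rigid, in any order.
- $U_2$ is free and consists of the vertices $x_1,y_1$. Its entry order sorts them by their neighbor in $U_1$. Its exit order lists $x_1,y_1$ edge by edge.
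- $U_3$ is rigid. Its entry order lists $x_2,u,v$ edge by edge, and each $uv$ is a twist. Its exit order therefore lists $x_2,v,u$.
- $U_4$ is rigid and lists the vertices $z$ edge by edge.

The links between $U_1$ and $U_2$ are stars, and those between $U_2$ and $U_3$ are single edges. Those between $U_3$ and $U_4$ are $(\{x_2,v\},\{z\})$. So this is a layering.

Let $G$ be the graph of Lemma 7. Its optimum is $\mathrm{vc}(H_0)+3|E(H_0)|\le10\,\mathrm{vc}(H_0)$. A solution of size $s$ gives a vertex cover of $H$ of size at most $s$. Such a cover contains at least three inner vertices of each path, and at least four if it contains neither end. So it yields a vertex cover of $H_0$ of size at most $s-3|E(H_0)|$. This is an L-reduction. □

## 7 Conclusions

The weighted GDP on interval graphs has an efficient approximation scheme, and any fixed accuracy can also be certified by a linear program of polynomial size. The unweighted problem is solvable in subexponential time. Under ETH, the exponents of both algorithms are close to optimal. Unless $\mathrm P=\mathrm{NP}$, the claw is the largest star whose deletion problem has a polynomial-time approximation scheme on interval graphs.

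Our polynomial factors are large, and we make no claim of practical efficiency. It would be useful to find small families of inequalities in the original variables that come close to the guarantee of Theorem 4 and can be added to a Branch-and-Cut algorithm. We also do not know whether the logarithmic factors in the exponents of Theorems 2 and 3 can be removed.
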